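# Select, Randomize, Relabel: Tight Limits on the Value of Annotator Routing under Known Logistic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference labels come from annotators of uneven reliability. Xie, Ma and Wang (2026) therefore propose to choose who labels each comparison, in addition to which comparisons are labeled. We determine how much this extra choice can be worth. We compare the best routing among $K$ annotators of equal capacity with the best *blind* design, which selects comparisons freely but assigns annotators at random. The noise model is known, and the log-odds of a correct label is an inner product of $r$ annotator factors and $r$ comparison factors.

For a well-specified linear preference model on finitely many comparison types, with preference probabilities in $[0.1,0.9]$, the worst-case ratio of asymptotic logistic regrets is exactly
$$H_{K,r}=\sum_{k=1}^K\frac1{\lceil k/r\rceil}.$$
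In the scalar-difficulty noise model of Xie et al., it is $\ln K+O(1)$ for every fixed bound on the preference logits. Both results cover adaptive, multi-round routing.

If annotators err independently and comparisons may be relabeled, no preference model is needed. Randomly ordered annotators can simulate any routing procedure exactly, with at most $8H_{K,r}$ times its label budget in expectation. This is optimal up to a constant factor. The main tool is a sharp total-sensitivity inequality, proved by repeated volume sampling.

## 1 Introduction

### 1.1 Motivation and Challenge

Direct Preference Optimization (DPO; Rafailov et al., 2023) learns a policy from pairwise judgments, and active learning lowers its cost by selecting informative comparisons. Xie, Ma and Wang (2026) enlarge this design problem. They model an annotator's error probability as a logistic function of skill and difficulty, and they match comparisons to annotators through an integer program with capacity constraints. They report gains over random routing with two annotators and leave multi-round designs open.

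How far can a better router take this approach? With $K$ annotators one might hope for a factor of $K$. Each comparison could have its own specialist, whom random assignment finds only once in $K$ attempts. However, a learner who cannot choose annotators can still spend more labels where good annotators are rare. The value of routing is the advantage that remains after this adjustment.

Bounding that advantage raises three difficulties. First, the bound must hold for every feature geometry and every adaptive rule. Second, information saturates as an annotator becomes reliable, so a low-rank noise model does not give a low-rank table of information values. Third, Fisher information does not describe finite samples or misspecified policies.

### 1.2 Solution and Contribution

We identify the worst-case value of routing with a *total sensitivity*: the sum, over annotators, of the largest share of the pool's information that each supplies on any comparison. All results assume a known noise model and equal capacities.

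1. **An exact limit with $r$ factors.** For well-specified linear preferences with logits at most $2.29$ in absolute value, routing lowers the optimal asymptotic regret by a factor of at most $H_{K,r}$. Explicit examples approach this factor for every $K$ and $r$ (Theorem 1).

2. **The limit in the original model.** With scalar difficulty and any fixed bound on the logits, the worst-case factor is $\ln K+O(1)$ (Theorem 2). This is asymptotically half of what a general two-factor model allows.

3. **Exact simulation.** With independent annotator errors and relabeling, a blind procedure reproduces the output distribution of any routed procedure at $8H_{K,r}$ times its budget, whatever the preferences and the policy class (Theorem 3). No factor below $H_{K,r}/2$ works in general (Theorem 4).

Appendix A discusses earlier work and the ideas we borrow. Appendix B contains the proofs.

## 2 Preliminaries and Problem Setup

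### 2.1 Pairwise preference learning

A comparison of type $z\in\mathcal Z$ has a latent preference $L^*\in\{-1,+1\}$ with $\mathbb P(L^*=1\mid z)=\eta(z)$. The learner may obtain fresh comparisons of any type, and their latent preferences are independent. Write $\sigma$ for the sigmoid. The linearized DPO score is $u_\theta(z)=\langle\theta,g(z)\rangle$, where the feature difference $g(z)\in\mathbb R^d$ absorbs the temperature.

**Assumption 1 (Well-specified linear preferences).** *The set $\mathcal Z$ is finite, $\eta(z)=\sigma(u_{\theta^*}(z))$, and $|u_{\theta^*}(z)|\le U$ for all $z$. Under the test distribution $p_Z$, the matrix $J=\mathbb E[\sigma'(u_{\theta^*}(Z))g(Z)g(Z)^\top]$ is positive definite.*

The regret $\mathrm{Reg}_\theta(\hat\theta)$ is the excess clean logistic risk of $\hat\theta$ under $p_Z$ when the true parameter is $\theta$.

### 2.2 Heterogeneous annotators and routing

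**Assumption 2 (Known $r$-factor noise).** *Annotator $k\in\{1,\dots,K\}$ flips $L^*$ with probability*
$$\varepsilon_k(z)=\sigma(-t_k(z)),\qquad t_k(z)=\langle v_k,x(z)\rangle,$$
*where $v_k,x(z)\in\mathbb R^r$ are known. Given the comparison types, flips are independent of each other and of the latent preferences.*

Independence between annotators matters only when a comparison is relabeled. The *scalar-difficulty model* of Xie et al. is
$$t_k(z)=a_k-w_k\delta(z),\tag{1}$$
which is the case $r=2$ with $x(z)=(1,-\delta(z))$.

We consider three kinds of procedure with budget $n$.

- A **routed** procedure repeatedly chooses a fresh comparison and one annotator for it. It uses each annotator at most $n/K$ times in expectation.
- A **blind** procedure chooses only the fresh comparison. The annotator is then drawn uniformly, and their identity is observed. It uses at most $n$ labels in expectation.
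- A **blind procedure with relabeling** may also spend its budget on further labels for an earlier comparison. Each comes from a uniformly drawn annotator who has not yet labeled it.

All procedures may be randomized and adaptive, and each has some finite cap on its number of steps. The integer program of Xie et al. with equal capacities is a routed procedure.

### 2.3 The value of routing

A label has mean $\tanh(t_k(z)/2)\tanh(u_\theta(z)/2)$. Its Fisher information at $\theta^*$ is therefore $\iota(z,k)g(z)g(z)^\top$, where
$$\iota(z,k)=\frac{b(z)^2}{4}f_{b(z)}(t_k(z)),\qquad f_b(t)=\frac{\sinh^2(t/2)}{1+b\sinh^2(t/2)},\tag{2}$$
and $b(z)=\cosh^{-2}(u_{\theta^*}(z)/2)$. Up to a constant factor, $\iota$ is the routing weight of Xie et al.

A *routed design* is a distribution $\xi(z,k)$ whose annotator marginal is uniform. It is *blind* if $\xi(z,k)=\nu(z)/K$ for a distribution $\nu$. Put
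$$M(\xi)=\sum_{z,k}\xi(z,k)\iota(z,k)g(z)g(z)^\top,\qquad V(\xi)=\tfrac12\operatorname{tr}\big(JM(\xi)^{-1}\big),$$
with $V=\infty$ if $M$ is singular. Let $V_{\rm route}$ and $V_{\rm blind}$ be the minima over the two classes. We consider instances with $V_{\rm route}<\infty$.

For a sequence of procedures indexed by budget, define the local risk
$$\mathcal R=\lim_{\alpha\downarrow0}\ \liminf_{n\to\infty}\ \sup_{\|\theta-\theta^*\|_J\le\alpha}n\,\mathbb E_\theta\mathrm{Reg}_\theta(\hat\theta),$$
where $\|y\|_J^2=y^\top Jy$. The following standard fact shows that the design criteria already account for adaptivity.

**Proposition 1.** *Under Assumptions 1 and 2, the smallest local risk is $V_{\rm route}$ for routed procedures and $V_{\rm blind}$ for blind procedures.*

The **value of routing** is $V_{\rm blind}/V_{\rm route}$. Since regret scales as $1/n$, this is also the asymptotic ratio of label budgets at equal regret. Let $\Gamma_r(K,U)$ be its supremum over all instances satisfying Assumptions 1 and 2, in any dimension $d$. Let $\Gamma_{\rm sc}(K,U)$ be the supremum over those of the form (1).

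## 3 Method

Section 3.1 converts a routed design into a blind one. Section 3.2 gives the inequality that controls the loss. Section 3.3 converts individual label requests.

### 3.1 Sensitivity-weighted selection

Define the information shares and their total by
$$\omega_k=\max_z\frac{\iota(z,k)}{\sum_j\iota(z,j)},\qquad \Omega=\sum_k\omega_k,$$
with $0/0=0$. Given a routed design $\xi$, let $\bar\xi$ be the blind design with
$$\nu(z)=\frac K\Omega\sum_k\omega_k\,\xi(z,k).$$
It oversamples the comparisons that $\xi$ sends to annotators who are hard to replace.

**Proposition 2.** *(i) For every routed design, $M(\bar\xi)\succeq M(\xi)/\Omega$. Hence $V_{\rm blind}\le\Omega V_{\rm route}$.*

*(ii) Fix the annotators, and fix $K$ comparison types $z_1,\dots,z_K$ with given noise factors and preference logits, such that $t_k(z_k)\neq0$. There are features and a test distribution for which*
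$$\frac{V_{\rm blind}}{V_{\rm route}}\ge\sum_k\hat\omega_k,\qquad \hat\omega_k=\frac{\iota(z_k,k)}{\sum_j\iota(z_k,j)}.$$

Part (i) is a matrix inequality, so it also covers the trace objective of Xie et al. and D-optimal design.

### 3.2 Ranking annotators by repeated volume sampling

For $\langle v_k,x\rangle\ne0$, put
$$D_k(x)=\sum_{j=1}^K\min\left\{1,\frac{\langle v_j,x\rangle^2}{\langle v_k,x\rangle^2}\right\},\qquad s_k=\sup_x\frac1{D_k(x)},$$
with $s_k=0$ if $v_k=0$. The quantity $D_k(x)$ counts the substitutes for annotator $k$. Stronger annotators count fully and weaker ones count fractionally.

**Proposition 3 (Sharp total sensitivity).** *For all $v_1,\dots,v_K\in\mathbb R^r$,*
$$\sum_{k=1}^K s_k\le H_{K,r}.$$

The proof repeatedly removes a random basis of the remaining vectors, drawn in proportion to its squared volume. We show that the expected round in which $k$ leaves is at most $D_k(x)$, for every $x$. At most $r$ annotators leave in each round, which produces the harmonic sum. Example 1 shows that the bound is sharp.

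### 3.3 Sequential relabeling

Suppose a routed procedure requests annotator $k$'s label on a comparison of type $z$. Abbreviate $t_j=t_j(z)$. If $t_k=0$, return a fair coin at no cost. Otherwise:

1. Ask the annotators in uniformly random order. Maintain $S=\sum_jt_jL_j$ over the labels $L_j$ received so far.
2. If annotator $k$ answers, stop and return that label.
3. If $|S|\ge|t_k|$ before then, stop and return $+1$ with probability
$$\frac12\left(1+\frac{\tanh(t_k/2)}{\tanh(S/2)}\right),$$
and $-1$ otherwise.

**Proposition 4.** *Under Assumption 2, given either value of $L^*$, the returned label is wrong with probability exactly $\varepsilon_k(z)$. The number $N$ of labels used satisfies $\mathbb EN\le8Ks_k$. Each annotator is asked with probability at most $4\,\mathbb EN/K$.*

## 4 Theoretical Investigation

Write $H_K=H_{K,1}$ for the harmonic number. If $r$ divides $K$, then $H_{K,r}=rH_{K/r}$. For $K\ge r$, it has order $r\log(eK/r)$.

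### 4.1 Routing with one label per comparison

**Theorem 1 (Exact value of routing).** *Under Assumptions 1 and 2, for all $K,r\ge1$ and $U\ge0$,*
$$H_{K,r}\le\Gamma_r(K,U)\le\max\left\{1,\frac{\cosh^2(U/2)}3\right\}H_{K,r}.$$
*In particular, $\Gamma_r(K,U)=H_{K,r}$ whenever $U\le U_0=\ln(5+2\sqrt6)\approx2.292$.*

Since $\ln9<U_0$, the exact statement covers preference probabilities in $[0.1,0.9]$. The annotator parameters and the policy dimension are unrestricted.

For model (1), Theorem 1 gives about $2\ln K$. The correct leading constant is smaller.

**Theorem 2 (Scalar difficulty).** *Under Assumptions 1 and 2 with noise model (1), for all $K\ge2$ and $U\ge0$,*
$$1+H_{K-1}\le\Gamma_{\rm sc}(K,U)\le H_K+120\cosh^3(U/2).$$
*Thus $\Gamma_{\rm sc}(K,U)=\ln K+O(1)$ for each fixed $U$.*

The additive constant is crude, and Theorem 1 is the better upper bound at practical sizes. For $U\le U_0$, the worst-case value in model (1) is exactly $2$ with two annotators and $5/2$ with three. With one hundred annotators it lies between $6.1$ and $9$.

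### 4.2 Routing versus relabeling

**Theorem 3 (Exact simulation).** *Suppose only Assumption 2 holds. For every routed procedure with budget $n$, there is a blind procedure with relabeling and budget $8nH_{K,r}$ whose output has the same distribution for every $\eta$. Each annotator supplies at most $32nH_{K,r}/K$ labels in expectation. If the routed procedure also requests gold labels, the same conclusion holds, and the number of gold requests has the same distribution.*

The simulation uses no additional comparisons. Every finite-sample guarantee for a routed training method, with any loss and any policy class, therefore transfers to randomly assigned annotators at this cost.

**Theorem 4 (Lower bound with relabeling).** *For all $K,r\ge1$ and $c<1/2$, there is an instance satisfying Assumptions 1 and 2, with $\theta^*=0$, on which every sequence of blind procedures with relabeling has*
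$$\mathcal R\ge c\,H_{K,r}\,V_{\rm route}.$$
*For $r=1$ the instance has the form (1).*

A routed procedure attains $V_{\rm route}$ by Proposition 1. The factor $8H_{K,r}$ in Theorem 3 is therefore within a factor of $16$ of the best possible.

## 5 Examples

### 5.1 Extremal annotator pools

These examples apply Proposition 2(ii) with all preference logits zero, so that $\iota(z,k)=\frac14\tanh^2(t_k(z)/2)$. No annotator is ever worse than a fair coin.

**Example 1: $r$ hierarchies of expertise.** Let $\ell_k=\lceil k/r\rceil$ and $i_k=k-r(\ell_k-1)$. With $e_i$ the coordinate vectors and $\lambda>1$, set
$$v_k=\lambda^{-2\ell_k}e_{i_k},\qquad x(z_k)=\lambda^{2\ell_k+1}e_{i_k}.$$
Call $j$ an *expert* on $z_k$ if $i_j=i_k$ and $\ell_j\le\ell_k$. There are exactly $\ell_k$ experts. They have $t_j(z_k)\ge\lambda$, with equality for $j=k$. Everyone else has $0\le t_j(z_k)\le1/\lambda$. As $\lambda\to\infty$, we get $\hat\omega_k\to1/\ell_k$, and the total tends to $H_{K,r}$.

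**Example 2: scalar difficulty.** For $k<K$, take $a_k=0$, $w_k=\lambda^{-2k}$ and $\delta(z_k)=-\lambda^{2k+1}$. Take $a_K=1/\lambda$, $w_K=0$ and $\delta(z_K)=0$. As before, $\hat\omega_k\to1/k$ for $k<K$. Only annotator $K$ carries information on $z_K$, so $\hat\omega_K=1$. The total tends to $1+H_{K-1}$.

**Example 3: moderate parameters.** Logarithmic growth does not require extreme scales. Take $a_k=0$, $w_k=1/k$ and $\delta(z_k)=-k$. Then
$$\sum_j\tanh^2\frac{k}{2j}\le\int_0^\infty\min\left\{1,\frac{k^2}{4y^2}\right\}dy=k.$$
Hence $\hat\omega_k\ge\tanh^2(1/2)/k$, and the value of routing is at least $H_K/5$.

### 5.2 The role of the assumptions

A factor of $K$ returns if any one of three conditions is removed.

**Few factors.** Arbitrary error probabilities in $(0,1)$ are covered by $r=K$, and $H_{K,K}=K$.

**Bounded logits, when relabeling is not allowed.** In model (1), take $a_j=\lambda(K^2-j^2)$, $w_j=2\lambda j$ and $\delta(z_k)=-k$. Then $t_j(z_k)=\lambda\{K^2+k^2-(j-k)^2\}$. Give every comparison the logit $U$. As $U\to\infty$, $f_b(t)\to\sinh^2(t/2)$. Letting $\lambda\to\infty$ afterwards gives $\hat\omega_k\to1$. Since $\Omega\le K$ always, $\Gamma_{\rm sc}(K,U)\to K$ as $U\to\infty$.

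**Freedom to select or relabel.** Suppose every comparison in a fixed pool must be labeled exactly once. Let only one annotator be informative, and let only a fraction $1/K$ of the pool have $g(z)\ne0$. Routing then collects $K$ times as much information as random assignment. A blind design that selects the useful type recovers all of this gain.

## 6 Discussion

Under known logistic noise with few factors and equal capacities, routing can save a logarithmic factor over active selection with random annotators. With bounded preference logits in a well-specified linear model, or with relabeling, it cannot save more. This holds for every routing objective and any number of rounds.

The analysis has limitations. It does not charge for estimating the noise model, which both routed and blind procedures use. It treats all labels as equally expensive. Capacities in integer ratios can be handled in the upper bounds of Theorems 1 and 2 by splitting annotators into copies, but we do not claim sharpness there. Finally, we do not know whether $\Gamma_{\rm sc}(K,U)=1+H_{K-1}$ for $K\ge4$ and $U\le U_0$.

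## References

Ben-David, S. and Blais, E. (2020). A tight composition theorem for the randomized query complexity of partial functions. *FOCS*.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24.

Dereziński, M. and Warmuth, M. K. (2017). Unbiased estimates for linear regression via volume sampling. *NeurIPS*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Han, J., Goyal, V., and Ma, W. (2026). Which pairs to compare for LLM post-training? arXiv:2606.19607.

Ho, C.-J., Jabbari, S., and Vaughan, J. W. (2013). Adaptive task assignment for crowdsourced classification. *ICML*.

Jambulapati, A., Lee, J. R., Liu, Y. P., and Sidford, A. (2023). Sparsifying generalized linear models. arXiv:2311.18145.

Karger, D. R., Oh, S., and Shah, D. (2014). Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 62.

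Khetan, A. and Oh, S. (2016). Achieving budget-optimality with adaptive schemes in crowdsourcing. arXiv:1602.03481.

Kveton, B., Li, X., McAuley, J., Rossi, R., Shang, J., Wu, J., and Yu, T. (2025). Active learning for direct preference optimization. arXiv:2503.01076.

Langberg, M. and Schulman, L. J. (2010). Universal ε-approximators for integrals. *SODA*.

Liu, P., Shi, C., and Sun, W. W. (2024). Dual active learning for reinforcement learning from human feedback. arXiv preprint.

Musco, C., Musco, C., Woodruff, D. P., and Yasuda, T. (2022). Active linear regression for $\ell_p$ norms and beyond. *FOCS*. arXiv:2111.04888.

Rafailov, R., Sharma, A., Mitchell, E., Manning, C. D., Ermon, S., and Finn, C. (2023). Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*.

Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley.

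Varadarajan, K. and Xiao, X. (2012). A near-linear algorithm for projective clustering integer points. *SODA*.

Wald, A. (1945). Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16.

Whitehill, J., Ruvolo, P., Wu, T., Bergsma, J., and Movellan, J. (2009). Whose vote should count more: Optimal integration of labels from labelers of unknown expertise. *NeurIPS*.

Xie, Z., Ma, X., and Wang, J. (2026). Correct, route, calibrate: Efficient preference optimization from noisy, heterogeneous human feedback. *NeurIPS*.

## A Related Work

**Active preference learning and routing.** Kveton et al. (2025) and Han et al. (2026) study which comparisons to label. The latter also derive a lower bound from an information inequality. Liu et al. (2024) and Xie et al. (2026) choose annotators as well. We are not aware of an earlier worst-case characterization of the gap between these two design problems.

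**Assignment in crowdsourcing.** Karger et al. (2014) and Khetan and Oh (2016) measure the benefit of adaptivity when the requester cannot choose the next worker. Ho et al. (2013) show benefits from matching workers to heterogeneous tasks. Those papers aim to recover individual labels. We allow adaptivity on both sides and isolate the choice of annotator, and Theorem 3 applies to any downstream task. Our case $r=1$ is the noise model of Whitehill et al. (2009).

**Total sensitivity.** Sensitivities were introduced by Langberg and Schulman (2010). The closest mathematical result is due to Musco et al. (2022). For $K$ vectors in $\mathbb R^r$, they prove total sensitivity $O(r\log K)$ for M-estimator losses of at most quadratic growth. They also give a logarithmic lower bound for the Tukey loss, and Example 1 follows the same multiscale idea. Jambulapati et al. (2023) bound sensitivities scale by scale.

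Together with our Proposition 2, such bounds give the logarithmic order in Theorem 1 with unspecified constants. Proposition 3 gives the exact extremal value. In particular, with Example 1 it shows that the worst-case total sensitivity of the loss $\min\{1,t^2\}$ is exactly $H_{K,r}$. Bounding sensitivities by peeling layers is due to Varadarajan and Xiao (2012), and the inclusion probabilities of volume sampling are classical (see Dereziński and Warmuth, 2017). The new step is the bound on the expected layer, which loses no constant.

**Simulating experiments.** Section 3.3 combines Wald's (1945) sequential test with a garbling in the sense of Blackwell (1953). Ben-David and Blais (2020) convert between noisy bits of different biases at a cost governed by the squared bias. Our sources are heterogeneous, arrive in random order, and can each be used only once per comparison.

## B Proofs

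### B.1 Proof of Proposition 1

We use the matrix van Trees inequality (Van Trees, 1968; Gill and Levit, 1995). Consider an experiment with finitely many outcomes, smooth positive probabilities and Fisher information $I_n(\theta)$. Let $\pi$ be a smooth, compactly supported prior density with finite information matrix $I_\pi$. Then every estimator has Bayes mean squared error matrix at least $(\bar I_n+I_\pi)^{-1}$, where $\bar I_n=\int I_n\,d\pi$.

*Lower bound.* Take $\pi$ supported in the ball $\|\theta-\theta^*\|_J\le\alpha$. Regret is convex in the estimate and is minimized at $\theta$. Its Hessian is continuous and equals $J$ at $\theta^*$. Hence, uniformly over the ball,
$$\mathrm{Reg}_\theta(\hat\theta)\ge\tfrac12(1-o_\alpha(1))\min\{\|\hat\theta-\theta\|_J,2\alpha\}^2.$$
The minimum is at least the $J$-distance from $\theta$ to the $J$-projection of $\hat\theta$ onto the ball. Applying van Trees to that projection gives
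$$\sup_{\|\theta-\theta^*\|_J\le\alpha} n\,\mathbb E_\theta\mathrm{Reg}_\theta(\hat\theta)\ge\tfrac12(1-o_\alpha(1))\operatorname{tr}\big[J(\bar I_n/n+I_\pi/n)^{-1}\big].\tag{3}$$

The score of an adaptive transcript is a sum of martingale differences. So $I_n(\theta)$ is the sum of the one-label information matrices, weighted by the expected query counts. These counts, divided by $n$, are dominated entrywise by a design in the relevant class.

The class is convex, and each information weight is continuous in $\theta$ and either positive or identically zero. Therefore $\bar I_n/n\preceq(1+o_\alpha(1))M(\xi_n)$ for some design $\xi_n$ in the class. Let $n\to\infty$, using compactness of the class, and then let $\alpha\to0$.

*Attainment.* Sample independently from an optimal design $\xi$. In each cell with $\xi(z,k)\iota(z,k)>0$, estimate the logit by inverting the map $u\mapsto\tanh(t_k(z)/2)\tanh(u/2)$ at the mean label. Clip the mean first so that the estimate $\hat u_{zk}$ lies in $[-U-1,U+1]$, and use zero for an empty cell. Put
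$$\hat\theta=M(\xi)^{-1}\sum_{z,k}\xi(z,k)\iota(z,k)g(z)\hat u_{zk}.$$

Cell counts concentrate exponentially. Each $\hat u_{zk}$ is a bounded Lipschitz function of a sample mean, smooth near the truth. By the delta method, the errors $\sqrt n(\hat u_{zk}-u_\theta(z))$ are asymptotically independent centered normals. Their fourth moments are bounded, and both statements hold uniformly near $\theta^*$.

The limiting variances are continuous in $\theta$ and equal $1/(\xi(z,k)\iota(z,k))$ at $\theta^*$. Thus $\sqrt n(\hat\theta-\theta)$ has limiting covariance $M(\xi)^{-1}+o_\alpha(1)$. A Taylor expansion of the regret gives $\mathcal R=V(\xi)$. ∎

### B.2 Proof of Proposition 2

(i) Since $\sum_z\xi(z,k)=1/K$, the weights $\nu$ sum to one. By the definition of $\omega_k$,
$$M(\bar\xi)=\frac1\Omega\sum_{z,k}\xi(z,k)\Big(\omega_k\sum_j\iota(z,j)\Big)g(z)g(z)^\top\succeq\frac{M(\xi)}\Omega.$$

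(ii) Take $d=K$ and $g(z_k)=e_k$, and let $\theta_k^*$ be the prescribed logit. Then $J$ is diagonal with entries $J_k=p_Z(z_k)b(z_k)/4$. Choose $p_Z$ so that $J_k=C\iota(z_k,k)\hat\omega_k$, where $C$ is a normalizing constant.

The routed design with $\xi(z_k,k)=1/K$ gives
$$2V_{\rm route}\le CK\sum_k\hat\omega_k.$$
A blind design has diagonal information entries $\nu(z_k)\iota(z_k,k)/(K\hat\omega_k)$. By Cauchy–Schwarz,
$$2V_{\rm blind}=\min_\nu\ CK\sum_k\frac{\hat\omega_k^2}{\nu(z_k)}=CK\Big(\sum_k\hat\omega_k\Big)^2.$$
Dividing proves the claim. ∎

### B.3 Proof of Proposition 3

Zero vectors may be discarded, since $H_{K,r}$ increases with $K$. In each round, let $R$ be the set of remaining indices. Choose $B\subseteq R$ indexing a basis of $\operatorname{span}\{v_j:j\in R\}$, with probability proportional to its Gram determinant, and remove $B$. Let $T_k$ be the round in which $k$ is removed.

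At most $r$ indices leave in each round. The $k$-th smallest removal time is thus at least $\lceil k/r\rceil$, so
$$\sum_k1/T_k\le H_{K,r}\quad\text{always}.\tag{4}$$

Fix $k$ and $x$, and write $t_j=\langle v_j,x\rangle$, with $t_k\ne0$. Put
$$C=\{j:|t_j|>|t_k|\},\qquad p=\frac{t_k^2}{\sum_{j\notin C}t_j^2}.$$
Then $k\notin C$ and $D_k(x)=|C|+1/p$. Call a round *free* if $B\cap C=\varnothing$. At most $|C|$ rounds are not free, because each such round removes a member of $C$.

Condition on a history with $k\in R$, and on the current round being free. Then the vectors indexed by $R\setminus C$ span the same space as those indexed by $R$, and $B$ is a volume sample from $R\setminus C$. Let $A=\sum_{j\in R\setminus C}v_jv_j^\top$, with inverses and determinants taken on that space. By the Cauchy–Binet formula, the conditional probability that $k\in B$ is
$$1-\frac{\det(A-v_kv_k^\top)}{\det A}=v_k^\top A^{-1}v_k\ \ge\ \frac{\langle v_k,x\rangle^2}{x^\top Ax}\ \ge\ p.$$
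The first inequality is Cauchy–Schwarz.

By induction on $m$, the probability that $k$ survives $m$ free rounds is at most $(1-p)^m$. If $T_k>|C|+m$, then $k$ has survived at least $m$ free rounds. Therefore
$$\mathbb ET_k\le|C|+\sum_{m\ge0}(1-p)^m=D_k(x).$$

The removal process does not depend on $x$. Hence $s_k\le1/\mathbb ET_k\le\mathbb E[1/T_k]$, by Jensen's inequality. Sum over $k$ and apply (4). ∎

### B.4 Proof of Theorem 1

The function $f_b$ is even and increasing in $|t|$. We claim that $f_b(t)/t^2$ is nonincreasing in $|t|$ when $b\ge1/3$. For $y>0$,
$$\frac{d}{dy}\frac{y^2}{f_b(2y)}=\frac{d}{dy}\left(\frac{y^2}{\sinh^2y}+by^2\right)=\frac{2y}{\sinh^3y}\big[b\sinh^3y-y\cosh y+\sinh y\big].$$
The bracket vanishes at zero and has derivative $\sinh y\,(3b\sinh y\cosh y-y)\ge0$. This proves the claim.

The two monotonicity properties give, for $b\ge1/3$ and $s\ne0$,
$$f_b(t)\ge f_b(s)\min\{1,t^2/s^2\}.$$
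So annotator $k$'s information share is at most $s_k$ on every comparison with $b(z)\ge1/3$.

For $b<1/3$, formula (2) gives $f_{1/3}\le f_b\le f_{1/3}/(3b)$, so the share is at most $s_k/(3b)$. Since $1/b(z)\le\cosh^2(U/2)$,
$$\omega_k\le\max\{1,\cosh^2(U/2)/3\}\,s_k.$$
Propositions 2(i) and 3 give the upper bound. Example 1 gives the lower bound. ∎

### B.5 Proof of Theorem 2

Example 2 gives the lower bound. By Proposition 2(i), it remains to show that $\Omega\le H_K+120\Lambda^3$, where $\Lambda=\cosh(U/2)$. The idea is to measure difficulty from the comparison on which the pool is least informative. The intercepts then contribute only a bounded amount.

*Step 1: regularity.* Put $h_b=\sqrt{f_b}$ and $\chi(t)=\min\{1,|t|/2\}$. For $\Lambda^{-2}\le b\le1$ and $t>0$,
$$\tanh(t/2)\le h_b(t)\le\Lambda,\qquad h_b'(t)=\frac{\cosh(t/2)}{2(1+b\sinh^2(t/2))^{3/2}}\le\frac\Lambda2.$$
The last bound holds because $1+b\sinh^2y\ge\max\{1,b\cosh^2y\}$. Also $|\tanh(t/2)|\ge\tanh(1)\chi(t)$ and $\tanh^2(1)>1/2$. Thus, for all real $s$ and $t$,
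$$h_b(t)^2\ge\chi(t)^2/2,\qquad |h_b(s)-h_b(t)|\le\Lambda\chi(s-t).\tag{5}$$

*Step 2: grouping.* Order the annotators so that $|w_1|\ge\dots\ge|w_K|$. Let $G(z)=\sum_j\chi(t_j(z))^2$, and ignore types with $G(z)=0$, which carry no information. Let $z_0$ minimize $G$, and put
$$m=G(z_0)>0,\qquad \gamma_j=\chi(t_j(z_0))/\sqrt m.$$
Then $\sum_j\gamma_j^2=1$. Let $z_k$ attain $\omega_k$. For $i\ge0$, define
$$\mathcal I_i=\{k:4^im\le G(z_k)<4^{i+1}m\},\qquad \Omega_i=\sum_{k\in\mathcal I_i}\omega_k,\qquad A_i=\sum_{k\in\mathcal I_i}\frac1k.$$

*Step 3: each group has bounded total.* Suppose $\mathcal I_i$ is nonempty. Among $\{z_k:k\in\mathcal I_i\}$, let $z_-$ and $z_+$ have the smallest and largest difficulty. Since $|t_k|$ is convex in $\delta$, each $k\in\mathcal I_i$ satisfies
$$\chi(t_k(z_k))^2\le\chi(t_k(z_-))^2+\chi(t_k(z_+))^2.$$
By (5), which includes $h_b\le\Lambda\chi$,
$$\Omega_i\le\frac{\Lambda^2\{G(z_-)+G(z_+)\}}{4^im/2}\le16\Lambda^2.\tag{6}$$

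*Step 4: comparison with the harmonic sum.* Fix $k\in\mathcal I_i$. Write $h=h_{b(z_k)}$, $\Delta=\delta(z_k)-\delta(z_0)$ and $F=\sum_jh(t_j(z_k))^2$. Since $t_j(z_k)=t_j(z_0)-w_j\Delta$, (5) gives
$$|h(t_j(z_k))-h(w_j\Delta)|\le\Lambda\sqrt m\,\gamma_j.\tag{7}$$
By the ordering of the slopes and the triangle inequality,
$$\sqrt k\,h(w_k\Delta)\le\Big(\sum_jh(w_j\Delta)^2\Big)^{1/2}\le\sqrt F+\Lambda\sqrt m.$$

We have $F\ge4^im/2$, so $\Lambda\sqrt{m/F}\le y_i:=\frac32\Lambda2^{-i}$. Using (7) with $j=k$,
$$\sqrt{\omega_k}=\frac{h(t_k(z_k))}{\sqrt F}\le\frac{1+y_i}{\sqrt k}+y_i\gamma_k.$$
The triangle inequality over $k\in\mathcal I_i$ now gives $\sqrt{\Omega_i}\le(1+y_i)\sqrt{A_i}+y_i$.

If $\Omega_i>A_i$, then this bound, (6) and $\Lambda\ge1$ yield
$$\Omega_i-A_i\le2\sqrt{\Omega_i}\cdot y_i\big(\sqrt{\Omega_i}+1\big)\le40\Lambda^2y_i.$$
Otherwise the final bound is trivial. Since $\sum_iA_i=H_K$ and $\sum_iy_i=3\Lambda$, summing gives $\Omega\le H_K+120\Lambda^3$. ∎

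### B.6 Proofs of Proposition 4 and Theorem 3

Assume $\tau=|t_k|>0$. Negating $L^*$ and all labels preserves the stopping time and reverses the output distribution. The error probability and the law of the set of annotators asked are therefore the same for both values of $L^*$. We may compute them with $L^*$ uniform. Then $S$ is the posterior log-odds, and the posterior mean of $L^*$ is $\tanh(S/2)$.

*Exactness.* Let $\hat L$ be the output. If the procedure stops in step 3, the conditional mean of $\hat LL^*$ given the transcript is
$$\frac{\tanh(t_k/2)}{\tanh(S/2)}\cdot\tanh(S/2)=\tanh(t_k/2).$$
The event that annotator $k$ is reached is independent of that annotator's flip, so the mean is the same in step 2. Hence $\mathbb E[\hat LL^*]=\tanh(t_k/2)=1-2\varepsilon_k(z)$.

*A potential bound.* Let $\Phi(y)=\min\{y^2,4\tau^2\}$. Suppose $|S|<\tau$ and the next annotator is $j$. The increment of $S$ is $\pm|t_j|$, with conditional mean $t_j\tanh(t_j/2)\tanh(S/2)$. So it points away from zero with probability at least $1/2$. With $c_j=\min\{|t_j|,\tau\}$,
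$$\begin{aligned}\mathbb E[\Phi(S+t_jL_j)\mid\text{past},j]&\ge\tfrac12\big[\Phi(|t_j|+|S|)+\Phi(|t_j|-|S|)\big]\\&\ge\tfrac12\big[(c_j+|S|)^2+(c_j-|S|)^2\big]\\&=\Phi(S)+c_j^2.\end{aligned}$$
Let $q_j$ be the probability that $j$ is asked. Summing over the at most $K$ steps and using $\Phi\le4\tau^2$,
$$\sum_jq_j\min\{1,t_j^2/t_k^2\}\le4.\tag{8}$$

*Random order.* Let $P_j$ be the position of $j$ in the order. The event $\{N\ge i,\ P_j\ge i\}$ is determined by the first $i-1$ queries. Hence
$$q_j=\sum_{i=1}^K\frac{\mathbb P(N\ge i,\ P_j\ge i)}{K-i+1}\ge\frac{\mathbb E\min\{N,P_j\}}K.\tag{9}$$
Also $N\le\min\{N,P_j\}+K\mathbf 1\{j\text{ is asked}\}$. Thus $\mathbb EN\le2Kq_j$ for every $j$. Substituting into (8) gives
$$\mathbb EN\le\frac{8K}{D_k(x(z))}\le8Ks_k.$$

In the sum in (9), the terms with $i\le K/2$ total at most $2\mathbb EN/K$. The others total at most $\mathbb P(N>K/2)\le2\mathbb EN/K$. So $q_j\le4\mathbb EN/K$, which completes the proof of Proposition 4.

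*Theorem 3.* Run the routed procedure, answer each label request by Section 3.3, and pass gold requests through unchanged. Show the procedure only the returned labels and the gold labels. Each label request concerns a fresh comparison, and the pair $(L^*,\hat L)$ has the correct conditional law given the past. By induction, the whole transcript has the correct law.

Annotator $k$ is requested at most $n/K$ times in expectation. By Propositions 3 and 4, the expected cost is at most
$$\sum_k\frac nK\cdot8Ks_k\le8nH_{K,r}.$$
Each annotator's expected load is at most $4/K$ times this. ∎

### B.7 Proof of Theorem 4

Write $H=H_{K,r}$. Use Example 1 with $g(z_k)=e_k$, $\theta^*=0$ and $p_Z(z_k)=1/(\ell_kH)$. Then $J$ is diagonal with entries $J_k=1/(4\ell_kH)$. Sending type $z_k$ to annotator $k$ gives
$$V_{\rm route}\le\frac K{2\tanh^2(\lambda/2)}.\tag{10}$$

Help the blind procedure by revealing a comparison's $L^*$ as soon as an expert is drawn for it. Let $N_k$ count the labels spent on type $z_k$, and let $W_k$ count the revealed comparisons of that type.

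Give a comparison credit $i/(K+1)$ if it has $i$ labels and is unrevealed, and credit $1$ once it is revealed. A further label on an unrevealed comparison of type $z_k$ raises its credit, in expectation, by
$$\frac1{K+1}+\frac{\ell_k}{K-i}\cdot\frac{K-i}{K+1}=\frac{\ell_k+1}{K+1}.$$
Other labels leave its credit unchanged. Hence, for every $\theta$,
$$\mathbb E_\theta W_k\le\frac{\ell_k+1}{K+1}\,\mathbb E_\theta N_k.$$

The Fisher information of the transcript is diagonal, since each conditional label distribution involves one coordinate of $\theta$. Before revelation, the latent preference has conditional log-odds $\theta_k+S$, where $S=\sum_jt_j(z_k)L_j$ runs over its earlier labels. There are three kinds of contribution:

- A revelation contributes information at most $1/4$.
- A non-expert label with log-odds $t$ contributes at most $\frac14\tanh^2(t/2)\le1/(16\lambda^2)$. This follows from (2) at the shifted logit and $f_b\le f_1/b$.
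- A label received after revelation contributes nothing.

Since $(\ell_k+1)/(K+1)<2\ell_k/K$, for all large $\lambda$ we have
$$I_n(\theta)_{kk}\le\left[\frac{\ell_k+1}{4(K+1)}+\frac1{16\lambda^2}\right]\mathbb E_\theta N_k\le\frac{\ell_k}{2K}\,\mathbb E_\theta N_k.$$

Apply (3), using $\sum_k\mathbb E_\theta N_k\le n$. With $\nu$ ranging over probability vectors,
$$\mathcal R\ge\min_{\nu}\frac12\sum_k\frac{2KJ_k}{\ell_k\nu_k}=\frac K{4H}\min_\nu\sum_k\frac1{\ell_k^2\nu_k}=\frac{KH}4.$$
By (10), $\mathcal R\ge\frac12\tanh^2(\lambda/2)\,H\,V_{\rm route}$, and a large $\lambda$ gives the claim. When $r=1$, the instance is model (1) with $a_k=0$, $w_k=v_k$ and $\delta=-x$. ∎
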